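# The Price of Double Exploration in Fixed-Budget Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of finding the arms of an $n$-armed bandit whose means lie at least $k$ standard deviations above the average. Zhang et al. (2020) gave a fixed-confidence algorithm and left open the fixed-budget setting, a better threshold estimator, and a lower bound. We address all three questions, with a sharp leading constant. Let $H$ be the sum of the inverse squared gaps, and let $G$ be the average of $|1+kz_i|$ over the $z$-scores of the means. We prove that the least factor $\Pi$ for which one algorithm has error probability at most $\exp\big(-(1-o(1))\,T/(2\Pi(1+G)^2H)\big)$ on every instance is
$$\Pi=1+\Theta(k^2/\sqrt n).$$
This holds for all large $n$ and all $k\ge1$ with $4(1+k^2)\le n$. Thus an unknown threshold costs a factor $(1+G)^2$ precisely when $k=o(n^{1/4})$. For larger $k$, every algorithm loses a factor of order $k^2/\sqrt n$ against the best allocation chosen with knowledge of the instance, and this order is attained.

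## Introduction

In a pure-exploration bandit problem, a learner samples unknown distributions in order to answer a question about their means. With *fixed confidence*, the error probability is prescribed and the learner tries to stop early. With a *fixed budget*, the number of pulls $T$ is prescribed and the learner tries to make the error probability small. That probability decays exponentially in $T$, so the quantity to determine is the exponent.

We study the outlier detection problem of Zhuang, Wang, and Wang (2017). An arm is an outlier if its mean reaches $\theta=\mu_y+k\sigma_y$, where $\mu_y$ and $\sigma_y$ are the average and the standard deviation of all the means. Both the arms and $\theta$ must be learned, which Zhang et al. (2020) call *double exploration*. Up to logarithmic factors, their algorithm ADE uses $H+\max\{1,k^2/\sigma_y^2\}\Delta_{\min}^{-2}$ samples. The first term would be needed even with a known threshold. We ask how much the unknown threshold really adds.

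There are two sources of difficulty. The first is the slope of $\theta$. Arm $i$ influences the threshold with weight $(1+kz_i)/n$, so an efficient estimator must follow weights that are themselves unknown. The second is the curvature of $\theta$. An arm whose weight appears to be zero receives few pulls, yet it can hide enough variance to move the threshold past a borderline arm. We show that the slope costs a factor $(1+G)^2$ and the curvature a further factor $1+\Theta(k^2/\sqrt n)$.

The upper bound comes from an explicit algorithm with a finite-sample guarantee that contains no factor $1/\sigma_y^2$. The lower bounds apply to arbitrary adaptive algorithms, and they also limit how far the fixed-confidence guarantee of ADE can be improved.

## Related Work

Zhuang, Wang, and Wang (2017) and Zhang et al. (2020) prove fixed-confidence upper bounds for the $k$-sigma rule. Zhu, Katariya, and Nowak (2020) use a threshold built from medians, and obtain bounds that match up to logarithmic factors on a class of instances. Ban and He (2020) use a distance-based notion of outlier. We know of no earlier lower bound or fixed-budget analysis specific to the $k$-sigma rule.

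For a known threshold, the APT algorithm of Locatelli, Gutzeit, and Carpentier (2016) has an exponent of order $1/H$. Ouhamma et al. (2021) bring it within a factor 4 of the best static allocation. Our last phase is APT with a modified index, which avoids losing a constant. As in Ouhamma et al., its analysis considers the time at which the smallest index peaks.

Baharav et al. (2022) estimate a smooth function of the means by a uniform pilot followed by sampling in proportion to the estimated gradient. Our first two phases follow their design. Their upper bound contains a curvature term, while their lower bound concerns linear functions. We show that curvature has an unavoidable price here and determine its order. Our pilot also uses the product of two independent samples, as Zhang et al. (2020) do.

Our lower bounds start from the change-of-measure bound of Komiyama, Tsuchiya, and Honda (2022) and Degenne (2023). Losses relative to an instance-aware allocation are known for best-arm identification (Carpentier and Locatelli 2016; Degenne 2023; Goldberger 2026). Degenne also shows a linear loss for testing whether all means are positive, where a single arm must be found among many. Balagopalan et al. (2026) reduce fixed budget to fixed confidence up to logarithmic factors, which does not determine exponents.

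## Problem Formulation

There are $n\ge2$ arms with mean vector $y$. Pulls are independent, and the noise $\xi$ in each pull is 1-sub-Gaussian: $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$. Rewards in $[a,b]$ satisfy this after multiplication by $2/(b-a)$.

We use the normalized notation
$$\langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\frac1n\sum_i|u_i|,\qquad Pu=u-\langle\mathbf 1,u\rangle\mathbf 1 .$$
Thus $\mu_y=\langle\mathbf 1,y\rangle$, $\sigma_y=\|Py\|$ and $\theta(y)=\mu_y+k\sigma_y$, where $k>0$. The outlier set is $O^*(y)=\{i:y_i\ge\theta(y)\}$, and the gaps are $\Delta_i=|y_i-\theta(y)|$. We call $y$ an *instance* if $\Delta_{\min}=\min_i\Delta_i>0$, which forces $\sigma_y>0$. Define
$$H=\sum_i\Delta_i^{-2},\qquad g(y)=\mathbf 1+k\frac{Py}{\sigma_y},\qquad G=\|g(y)\|_1,\qquad \kappa=\sqrt{1+k^2},\qquad \eta=\frac{\kappa^2}{\sqrt n}.$$

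A fixed-budget algorithm $\mathcal A$ is given $n,k,T$, makes at most $T$ pulls, and returns a set $\hat O$. Let $p_T(y)=\mathbb P_y(\hat O\ne O^*(y))$. The algorithm is *consistent* if $p_T(y)\to0$ on every instance. For a benchmark function $F$, set
$$\operatorname{cost}_{\mathcal A}(y)=\limsup_{T\to\infty}\frac{T}{2\log(1/p_T(y))},\qquad \Pi(F)=\inf_{\mathcal A}\sup_y\frac{\operatorname{cost}_{\mathcal A}(y)}{F(y)}.$$

We use three benchmarks. The first is $H$, the cost of the best static allocation for Gaussian arms and a known threshold. The second is $(1+G)^2H$. The third is the *static oracle* $H^*$, defined by
$$\frac1{H^*(y)}=\max_\omega\ \inf_{d:\,O^*(y+d)\ne O^*(y)}\ \sum_j\omega_jd_j^2,$$
where $\omega$ ranges over probability vectors. For Gaussian arms, $H^*$ is the cost of the best static allocation chosen with knowledge of $y$, when the empirical answer is returned. Also, $2H^*$ is the characteristic time that governs the expected sample complexity at fixed confidence (Garivier and Kaufmann 2016; Degenne 2023). Our proofs use only the formula.

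The letters $c,C,K,n_0$ denote positive absolute constants, which we do not optimize. The values of $c$ and $C$ may change between occurrences.

## Algorithms and Results

### The Algorithm

The threshold satisfies $\theta(y)=\langle g(y),y\rangle$. The algorithm first estimates the weights $g(y)$, then estimates the resulting linear form, and finally compares the arms with that estimate. It takes a parameter $\epsilon>0$ and one of two rules for dividing the budget: the *proportional split* $\beta(u)=u/(1+u)$ or the *even split* $\beta(u)=1/2$.

**Algorithm 1: Linearized Double Exploration (LDE)**

Assume $T>6n$. Put $T_1=\frac{\epsilon}{1+2\epsilon}(T-6n)$ and $S=\frac{1+\epsilon}{1+2\epsilon}(T-6n)$. Each phase uses fresh samples.

1. **Sample for the weights.** Run two batches, each pulling every arm $r=\lceil T_1/(2n)\rceil$ times. Let $x',x''$ be their vectors of empirical means, and let $V=\langle Px',Px''\rangle$. Set
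$$\hat g=\mathbf 1+k\,\frac{P(x'+x'')}{2\sqrt V}$$
if $V>0$, and $\hat g=\mathbf 1$ otherwise. Put $\hat G=\|\hat g\|_1\ge1$, $S_2=\beta(\hat G)S$ and $S_3=S-S_2$.

2. **Sample for the threshold.** Pull each arm $j$ exactly $\lceil S_2|\hat g_j|/(n\hat G)\rceil$ times, obtaining empirical means $\bar y_j$. Set $\hat\theta=\langle\hat g,\bar y\rangle$, omitting terms with $\hat g_j=0$.

3. **Sample for the arms.** Make $B=\lceil S_3\rceil+2n$ pulls. Pull every arm once, and afterwards always pull an arm with the smallest index
$$\phi_j=\frac{N_j(\hat y_j-\hat\theta)^2}{1-N_j/B}.$$
Here $N_j$ and $\hat y_j$ are the count and the empirical mean within this phase. Return $\hat O=\{j:\hat y_j\ge\hat\theta\}$.

The number of pulls is at most $(T_1+2n)+(S_2+n)+(S_3+3n)=T$.

### Construction of Confidence Bounds

Fix an instance $y$, and write $\sigma=\sigma_y$, $\Delta=\Delta_{\min}$ and $\theta=\theta(y)$. Define
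$$\Psi(u)=\frac{H}{1-\beta(u)}+\frac{u^2}{\beta(u)\Delta^2},\qquad Q^2=\frac{S}{\Psi(G)+\epsilon H},\qquad D=\frac{\kappa^2}{\epsilon},\qquad \ell=8\log T .$$
The proportional split gives $\Psi(G)=(1+G)(H+G\Delta^{-2})\le(1+G)^2H$. The even split gives $\Psi(G)=2(H+G^2\Delta^{-2})$.

We begin with the geometry of the threshold and a tail estimate. Proofs not given here are in the appendix.

**Lemma 1.** *For every $y$ with $\sigma_y>0$ and every $d\in\mathbb R^n$:*

*(a) $\|g(y)\|=\kappa$, $\ 1\le G\le\kappa$, and*
$$0\le\theta(y+d)-\theta(y)-\langle g(y),d\rangle\le \frac{k\|d\|^2}{2\sigma_y}.$$

*(b) $|\theta(y+d)-\theta(y)|\le\kappa\|d\|$.*

*(c) If $y$ is an instance, then $n/\sigma^2\le\kappa^2H$ and $k/(\sigma\Delta)\le\eta H$.*

**Lemma 2.** *Let $I$ be a maximum of at most $T^2$ variables of the form $\xi^2+\xi'^2$, where in each of them $\xi,\xi'$ are independent and 1-sub-Gaussian (possibly zero). Then $J=(\sqrt I-\sqrt\ell)_+^2$ satisfies $\mathbb Ee^{J/2}\le1+1/T$.*

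An inaccurate first phase does two kinds of damage. It biases the threshold estimate by $b=|\langle\hat g,y\rangle-\theta|$, and it inflates the total weight by $\gamma=(\hat G-G)_+$. The next lemma bounds both by a single deviation variable. This is where the scale $\eta$ enters the upper bound.

**Lemma 3.** *There are absolute constants $K,C\ge1$ with the following property. If $\epsilon\ge K\eta$, then there is a variable $R\ge0$, determined by Phase 1, with $\mathbb Ee^{R^2/2}\le6$ and*
$$Q\Big(\frac b\Delta+\frac{\gamma^2}\epsilon\Big)\le CD+\frac{R^2}{2Q}\qquad\text{whenever }Q\ge\max\{1,D,R\}.$$

*Proof.* Let $d'=x'-y$, $d''=x''-y$, $d=(d'+d'')/2$ and $z=Py/\sigma$. Put $A=\langle z,d\rangle$ and $U=\langle Pd',d''\rangle$, so that $V=\sigma^2+2\sigma A+U$.

*Step 1: the variable $R$.* Integrating the sub-Gaussian bound against a Gaussian gives, for any 1-sub-Gaussian $\xi$,
$$\mathbb Ee^{\lambda\xi^2/2}\le(1-\lambda)^{-1/2}\qquad(0\le\lambda<1).\tag{1}$$
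For $u\ge0$, consider the inequalities
$$|A|\le\frac{8u}{\sqrt{T_1}},\qquad \|d\|\le\frac{8(\sqrt n+u)}{\sqrt{T_1}},\qquad |U|\le\frac{8(\sqrt n\,u+u^2)}{T_1}.\tag{2}$$

The first fails with probability at most $2e^{-u^2}$, since $\sqrt{2rn}\,A$ is 1-sub-Gaussian and $2rn\ge T_1$.

The second fails with probability at most $e^{-u^2}$, since (1) gives $\mathbb E\exp(2rn\|d\|^2/4)\le2^{n/2}$.

For the third, condition on $d'$ and then use (1). For $|\lambda|\le1/2$,
$$\mathbb Ee^{\lambda rnU}\le\mathbb E e^{\lambda^2rn\|d'\|^2/2}\le(1-\lambda^2)^{-n/2}\le e^{n\lambda^2}.$$
Taking $|\lambda|=\min\{1/2,u/\sqrt n\}$ shows that $\mathbb P(rn|U|>2\sqrt n\,u+4u^2)\le2e^{-u^2}$.

Let $R$ be the least $u$ for which (2) holds. Then $\mathbb P(R>u)\le5e^{-u^2}$, and so $\mathbb Ee^{R^2/2}\le6$.

*Step 2: the normalization.* Since $\Psi(G)\ge H$, we have $T_1=\epsilon S/(1+\epsilon)\ge\epsilon HQ^2$. Lemma 1(c) and the assumption on $\epsilon$ give
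$$\frac n{T_1\sigma^2}\le\frac D{Q^2},\qquad \frac k{T_1\sigma\Delta}\le\frac D{\sqrt n\,Q^2},\qquad D\le\frac{\sqrt n}K.\tag{3}$$
Assume $Q\ge\max\{1,D,R\}$. By (2) and (3), $A^2\le64\sigma^2/K$ and $|U|\le16\sigma^2/K$. For $K\ge1024$ we obtain $|A|\le\sigma/4$, $|U|\le\sigma^2/4$, and $\hat\sigma:=\sqrt V\ge\sigma/2$. Hence
$$|\sigma+A-\hat\sigma|=\frac{|A^2-U|}{\sigma+A+\hat\sigma}\le\frac{A^2+|U|}\sigma.\tag{4}$$
In the remaining steps, $C$ does not depend on $K$.

*Step 3: the bias.* We have $\langle\hat g,y\rangle=\mu_y+k\sigma(\sigma+A)/\hat\sigma$. By (4), $b\le2k(A^2+|U|)/\sigma$. Then (2) and (3) yield
$$\frac{Qb}\Delta\le\frac{CD(\sqrt n\,R+R^2)}{\sqrt n\,Q}\le CD+\frac{CR^2}{KQ}.$$

*Step 4: the weight.* By (4), $|\sigma-\hat\sigma|\le2|A|+\sqrt{|U|}$. Therefore
$$\gamma\le\|\hat g-g(y)\|\le\frac{k(|\sigma-\hat\sigma|+\|d\|)}{\hat\sigma}\le\frac{Ck(\sqrt n+R)}{\sigma\sqrt{T_1}}.$$
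Using (3) once more,
$$\frac{Q\gamma^2}\epsilon\le\frac{CD^2}Q\Big(1+\frac{R^2}n\Big)\le CD+\frac{CR^2}{K^2Q}.$$
Add the bounds of Steps 3 and 4, and take $K$ large. ∎

The last phase is controlled in the same form.

**Lemma 4.** *There are variables $J_1,\dots,J_n\ge0$, independent of one another and of Phases 1 and 2, with $\mathbb Ee^{J_j/2}\le1+1/T$ and the following property. If $\hat H=\sum_j(y_j-\hat\theta)^{-2}$ is finite and $\hat O\ne\{j:y_j>\hat\theta\}$, then*
$$\sqrt{S_3/\hat H}\le\sqrt{J_1+\dots+J_n}+2\sqrt\ell .$$

### Theoretical Results

The lemmas combine into a finite-sample guarantee for all $n\ge2$ and $k>0$.

**Theorem 1 (Error Probability).** *If $\epsilon\ge K\eta$, then LDE with either split satisfies*
$$p_T(y)\le17\exp\Big\{-\frac12\Big(Q-C\sqrt{\log T}-\frac{C\kappa^2}\epsilon\Big)_+^2\Big\},\qquad Q^2=\frac{1+\epsilon}{1+2\epsilon}\cdot\frac{T-6n}{\Psi(G)+\epsilon H}.$$
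*In particular,*
$$\operatorname{cost}(y)\le\min\{(1+2\epsilon)\Psi(G),\ 2\Psi(G)+2\epsilon H\}.$$

For the remaining results we assume
$$k\ge1,\qquad n\ge\max\{n_0,4\kappa^2\}.$$
By Cantelli's inequality there are at most $n/\kappa^2$ outliers, so the condition $n\ge4\kappa^2$ excludes only rules under which four outliers are impossible. We state the results for $\mathcal N(y_i,1)$ rewards. The remark after Theorem 4 covers bounded rewards.

Call a vector $x$ *critical* if arm 1, and no other arm, lies exactly at $\theta(x)$. The next theorem shows that the factor $(1+G)^2$ is needed near every critical vector, whatever the shape of the other means.

**Theorem 2 (Price of the Slope).** *For every critical $x$ there are instances $y^t\to x$ as $t\downarrow0$, with $H(y^t)\Delta_{\min}(y^t)^2\to1$, such that every consistent algorithm satisfies*
$$\liminf_{t\downarrow0}\frac{\operatorname{cost}(y^t)}{H(y^t)}\ge\Big(1+G(x)-\frac{2\kappa^2}n\Big)^2 .$$
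*In the worst case over all shapes,*
$$(1-C\kappa^2/n)\big(1+\sqrt{1+k^2}\big)^2\le\Pi(H)\le\big(1+\sqrt{1+k^2}\big)^2 .$$

For large $n$, the worst-case price is about $10.5$ at $k=2$ and about $17.3$ at $k=3$.

Our main theorem determines how closely a single algorithm can approach $(1+G)^2H$ on all instances at once.

**Theorem 3 (Price of the Curvature).**
$$1+c\,\frac{k^2}{\sqrt n}\ \le\ \Pi\big((1+G)^2H\big)\ \le\ 1+C\,\frac{k^2}{\sqrt n},$$
$$1+c\,\frac{k^2}{\sqrt n}\ \le\ \Pi(H^*)\ \le\ C\Big(1+\frac{k^2}{\sqrt n}\Big).$$

So the static oracle is never matched exactly, and it is matched up to a constant factor if and only if $k=O(n^{1/4})$. When $k$ is of order $\sqrt n$, the loss is of order $\sqrt n$.

The same instances give lower bounds under the criterion of Zhang et al. (2020). A fixed-confidence algorithm is *$\delta$-correct* if, on every instance, it returns a wrong set with probability at most $\delta$. Let $T_\delta(y)$ be the least $T$ such that it stops within $T$ pulls with probability at least $1-\delta$. Put $L_\delta=(1-\delta)\log\frac1{2\delta}-\log2$, so that $L_\delta\sim\log(1/\delta)$ as $\delta\to0$.

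**Theorem 4 (Fixed Confidence).** *Let $\delta\le1/8$. Every $\delta$-correct algorithm satisfies the following.*

*(a) On the instances of Theorem 2, as $t\downarrow0$ and uniformly in $\delta$,*
$$T_\delta(y^t)\ge(2-o(1))\Big(1+G(x)-\frac{2\kappa^2}n\Big)^2\frac{L_\delta}{\Delta_{\min}(y^t)^2}.$$

*(b) On some instance $y$ with $(1+G)^2H\le Cn$ and $H^*\le Cn$,*
$$T_\delta(y)\ge\tfrac12\,\eta\,n\,L_\delta .$$

**Remark:** The lower bounds carry over to rewards in $\{-1,+1\}$. If two such distributions have means $u,v\in[-\varrho,\varrho]$, their KL divergence is at most $(u-v)^2/(2(1-\varrho^2))$. Hence every lower bound holds with an extra factor $1-\varrho^2$ when all the means involved lie in $[-\varrho,\varrho]$. Multiplying all means by $s>0$ preserves $O^*$ and $G$, and multiplies all three benchmarks by $s^{-2}$. Letting $s\to0$ shows that the bounds on $\Pi$ are unchanged.

**Comparison with ADE:** With $\epsilon=K\kappa^2$, Theorem 1 gives error at most $\delta$ as soon as $T\ge6n+C\kappa^2H\log(T/\delta)$. For constant $k$, the factor $1/\sigma_y^2$ in the bound for ADE is therefore absent from the required budget. The two guarantees differ in kind, since ADE also decides when to stop. In the other direction, Theorem 4(a) and the two-level vector below show that a term of order $k^2\Delta_{\min}^{-2}\log(1/\delta)$ cannot be removed from the worst-case bound for ADE. Theorem 4(b) shows that, for $k\gg n^{1/4}$, no high-probability guarantee of order $H^*\log(1/\delta)$ is possible.

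## Hard Instances

We describe two critical vectors. The first makes the slope as large as possible. The second has the smallest possible slope and isolates the curvature.

### The Two-Level Vector

Put $m=(n-\kappa^2)/(n-1)$, $\tau=\kappa\sqrt m$ and $f_*=(1+m/\tau)/2$. Let $f$ be a multiple of $1/(n-1)$ nearest to $f_*$. Set $x_1=\kappa^2$. Give a fraction $f$ of the other arms the first value below, and give the rest the second:
$$m+\sqrt{(\tau^2-m^2)\frac{1-f}f},\qquad m-\sqrt{(\tau^2-m^2)\frac f{1-f}} .$$

**Lemma 5.** *This vector is critical, and $G(x)\ge\kappa(1-C\kappa^2/n)$.*

*Proof.* Arms $2,\dots,n$ have mean $m$ and second moment $\tau^2$. Hence $\sum_jx_j=n$ and $\sum_jx_j^2=n\kappa^2$. It follows that $\mu_x=1$, $\sigma_x=k$, $\theta(x)=\kappa^2$ and $g(x)=x$.

At $f=f_*$ the two values equal $\pm\tau$. Since $m\le1$ and $\kappa\ge\sqrt2$, we have $f_*\in[1/2,0.86]$. Rounding therefore changes each value by at most $C\tau/n$. As $\tau\le\kappa^2/\sqrt2$, both values lie below the threshold. Finally, $G(x)=\|x\|_1\ge\tau(1-C/n)$ and $\sqrt m\ge1-\kappa^2/n$. ∎

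### The Hidden-Arm Instances

Put $p=n/\kappa^2\in[4,n/2]$, $q=\lceil(p-1)/3\rceil$ and $s=(p-1)/(4q)\in[3/8,3/4]$. Define $x$ as follows.

| Arms | Mean | Range |
|---|---|---|
| arm 1 | $1$ | |
| $3q$ arms | $s-\sqrt{s(1-s)/3}$ | in $(0,1/2]$ |
| $q$ arms | $s+\sqrt{3s(1-s)}$ | at least $6/5$ |
| the remaining set $Z$ | $0$ | |

The $4q$ arms in the middle rows have mean $s$ and second moment $s$. Thus $\sum_jx_j=\sum_jx_j^2=p$, which gives
$$\mu_x=\kappa^{-2},\qquad\sigma_x=k\kappa^{-2},\qquad\theta(x)=1,\qquad g(x)=\kappa^2x,\qquad G(x)=1 .$$
So $x$ is critical. Moreover $|Z|=n-1-4q\ge(n-11)/3\ge n/4$, and the arms in $Z$ have no first-order influence on the threshold. For $j\in Z$, with $\mathbf e_j$ the $j$-th unit vector, let
$$y^{(j)}=x-h\mathbf e_j,\qquad h=n^{1/4}/\kappa=\eta^{-1/2}.$$

**Lemma 6.** *In $y^{(j)}$, arm 1 is not an outlier and has gap at least $1/(3\sqrt n)$. All other gaps are at least $1/6$. Furthermore $H\le45n$ and $G\le4$.*

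*Proof.* Write $y=y^{(j)}$ and $z=Px/\sigma_x$, so that $z_j=-1/k$. Let $u=\langle z,y\rangle=\sigma_x+h/(kn)$. The component of $Py$ orthogonal to $z$ has squared norm
$$\nu=\frac{h^2}n\Big(1-\frac1n-\frac1{k^2n}\Big),$$
and $\sigma_y^2=u^2+\nu$. Since $g_j(x)=0$, we have $\mu_y+ku=\langle g(x),y\rangle=1$. Hence
$$\theta(y)-1=k(\sigma_y-u)=\frac{k\nu}{\sigma_y+u}.$$
For $k\ge1$ we have $h/(kn\sigma_x)\le\sqrt2\,n^{-3/4}$ and $\nu/\sigma_x^2\le2/\sqrt n$. Therefore
$$\theta(y)-1=\frac{1+o(1)}{2\sqrt n}\qquad(n\to\infty),$$
uniformly in $k$. For $n\ge n_0$ this proves the claims about the gaps, and so $H\le9n+36n$. Finally, $\sigma_y\ge u\ge\sigma_x$ gives
$$G(y)\le1+2k\|y\|_1/\sigma_x=3+2\kappa n^{-3/4}\le4 .\qquad∎$$

A learner whose observations resemble $x$ faces a conflict. Pulls on $Z$ are wasted if the truth is a small perturbation of $x$. They are the only useful pulls if the truth is some $y^{(j)}$. Theorem 3 follows by adding these two demands on the budget.

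## Conclusion

At a fixed budget, an unknown $k$-sigma threshold costs a factor $(1+G)^2$ for its slope and a factor $1+\Theta(k^2/\sqrt n)$ for its curvature. The second factor produces a transition at $k=n^{1/4}$, beyond which the static oracle cannot be approached. We have not determined the constant multiplying $k^2/\sqrt n$, the limit of $\Pi(H^*)$ for $k=o(n^{1/4})$, or the behavior for $\kappa^2>n/4$. Our fixed-confidence results are lower bounds only.

# Appendix

## Proof of Confidence Bounds

*Proof of Lemma 1.* Let $z=Py/\sigma_y$. The vectors $\mathbf 1$ and $z$ are orthonormal, so $\|g\|=\kappa$ and $1=\langle\mathbf 1,g\rangle\le G\le\|g\|$. The rest of (a) follows from
$$\sigma_y+\langle z,d\rangle\le\sigma_{y+d}\le\frac{\sigma_{y+d}^2+\sigma_y^2}{2\sigma_y}=\sigma_y+\langle z,d\rangle+\frac{\|Pd\|^2}{2\sigma_y}.$$

For (b), the threshold moves by at most $|\langle\mathbf 1,d\rangle|+k\|Pd\|\le\kappa\|d\|$.

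For (c), note that $\sum_i\Delta_i^2=n\kappa^2\sigma^2$. Cauchy–Schwarz gives $H\ge n/(\kappa^2\sigma^2)$. Combining this with $1/\Delta\le\sqrt H$ and $k\le\kappa$ gives the second inequality. ∎

*Proof of Lemma 2.* For $v\ge2$, inequality (1) with $\lambda=1-2/v$ gives $\mathbb P(\xi^2+\xi'^2>v)\le\frac{ev}2e^{-v/2}$. By a union bound,
$$\mathbb Ee^{J/2}=1+\int_0^\infty ue^{u^2/2}\,\mathbb P(\sqrt I>\sqrt\ell+u)\,du\le1+\frac e2T^2e^{-\ell/2}\int_0^\infty u(\sqrt\ell+u)^2e^{-u\sqrt\ell}\,du .$$
The last integral equals $1+4/\ell+6/\ell^2$. Since $e^{-\ell/2}=T^{-4}$ and $T>12$, the claim follows. ∎

*Proof of Lemma 4.* Draw $T$ rewards for each arm in advance, reserved for Phase 3. Let $W_{j,m}$ be the sum of the first $m$ noise terms of arm $j$. With the convention $0/0=0$, set
$$I_j=\max_{1\le M\le N\le T}\Big\{\frac{W_{j,M}^2}M+\frac{(W_{j,N}-W_{j,M})^2}{N-M}\Big\},\qquad J_j=(\sqrt{I_j}-\sqrt\ell)_+^2 .$$
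The independence is immediate, and Lemma 2 gives the moment bound.

Let $a_j=|y_j-\hat\theta|$, and let $N_j$ now denote the final counts. Suppose that arm $i$ is misplaced. Put $t_i=N_i/B$, and put $t_j=(N_j-1)/B$ for $j\ne i$. Let $L$ be the largest value of $\min_j\phi_j$ at the times when the index rule selects an arm.

*The misplaced arm.* Let $Y_m$ be the sum of the first $m$ values of $\operatorname{sign}(y_i-\hat\theta)(X-\hat\theta)$, where $X$ runs over the rewards of arm $i$. Then $Y_m-ma_i=\operatorname{sign}(y_i-\hat\theta)W_{i,m}$, and $Y_{N_i}\le0$.

When the value $L$ was attained, arm $i$ had some count $M\le N_i$ and index at least $L$. Hence $Y_M^2/M\ge L(1-t_i)$. Expanding the term $(M,N_i)$ in the definition of $I_i$ gives
$$(\sqrt{J_i}+\sqrt\ell)^2\ge I_i\ge\frac{Y_M^2}M-2a_iY_{N_i}+N_ia_i^2\ge L(1-t_i)+Bt_i^2a_i^2.\tag{5}$$

*The other arms.* Let $j\ne i$ and $N_j\ge2$. Just before its last pull, arm $j$ had $Bt_j$ samples and index at most $L$. Thus
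$$\sqrt{Bt_j}\,a_j\le\sqrt{L(1-t_j)}+\sqrt{J_j}+\sqrt\ell .$$
Multiply by $\sqrt{t_j}$, and apply Cauchy–Schwarz to $\sqrt{1-t_j}\sqrt{Lt_j}+\sqrt{t_j}\sqrt{J_j}$. This gives
$$\sqrt B\,t_ja_j\le\sqrt{Lt_j+J_j}+\sqrt{\ell t_j},\tag{6}$$
which also holds when $N_j=1$.

*Summation.* We have $\sum_{j\ne i}t_j\le1-t_i$. By (6), Minkowski's inequality, and then (5),
$$\Big(B\sum_jt_j^2a_j^2\Big)^{1/2}\le\Big(Bt_i^2a_i^2+L(1-t_i)+\sum_{j\ne i}J_j\Big)^{1/2}+\sqrt\ell\le\Big(\sum_jJ_j\Big)^{1/2}+2\sqrt\ell .$$
On the other hand, Cauchy–Schwarz gives
$$B\sum_jt_j^2a_j^2\ge\frac{B(\sum_jt_j)^2}{\hat H}=\frac{(B-n+1)^2}{B\hat H}\ge\frac{B-2n}{\hat H}\ge\frac{S_3}{\hat H}.\qquad∎$$

## Proof of Theorem 1

Let $\rho=|\hat\theta-\theta|$ and $J_+=J_1+\dots+J_n$. We claim that an error implies
$$1\le\frac\rho\Delta+\sqrt{\frac H{S_3}}\,\big(\sqrt{J_+}+2\sqrt\ell\big).\tag{7}$$
This is clear if $\rho\ge\Delta$. If $\rho<\Delta$, then $\hat\theta$ and $\theta$ divide the arms in the same way, and $|y_j-\hat\theta|\ge\Delta_j(1-\rho/\Delta)$ for every $j$. So $\hat H\le H/(1-\rho/\Delta)^2$, and Lemma 4 gives (7).

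Conditionally on Phase 1, the variable $\xi_0=\sqrt{S_2}\,(\hat\theta-\langle\hat g,y\rangle)/\hat G$ is 1-sub-Gaussian, because
$$\sum_{j:\hat g_j\ne0}\frac{\hat g_j^2}{n^2}\cdot\frac{n\hat G}{S_2|\hat g_j|}=\frac{\hat G^2}{S_2}.$$
Put $J_0=(|\xi_0|-\sqrt\ell)_+^2$ and $J=J_0+J_+$. By Lemmas 2, 3 and 4,
$$\mathbb Ee^{(J+R^2)/2}\le6(1+1/T)^{n+1}\le17.\tag{8}$$
We also have $\rho\le b+\hat G(\sqrt{J_0}+\sqrt\ell)/\sqrt{S_2}$. Substitute this into (7), and apply Cauchy–Schwarz and Minkowski's inequality. An error then implies
$$1-\frac b\Delta\le\sqrt{\frac{\Psi(\hat G)}S}\,\big(\sqrt J+\sqrt{5\ell}\big).\tag{9}$$

For either split, $\Psi$ is increasing and
$$\sqrt{\Psi(G+\gamma)}\le\sqrt{\Psi(G)}+\gamma\sqrt{2H}.$$
For the even split, this follows from the triangle inequality and $\Delta^{-2}\le H$. For the proportional split, it follows from
$$\Psi(G+\gamma)-\Psi(G)\le2\gamma(H+G\Delta^{-2})+\gamma^2H\le2\gamma\sqrt{\Psi(G)H}+\gamma^2H .$$
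By Cauchy–Schwarz, we conclude that
$$\Psi(\hat G)\le(\Psi(G)+\epsilon H)(1+2\gamma^2/\epsilon),$$
and so $\sqrt{\Psi(\hat G)/S}\le(1+\gamma^2/\epsilon)/Q$. Thus (9) gives
$$\sqrt J+\sqrt{5\ell}\ge Q\,\frac{1-b/\Delta}{1+\gamma^2/\epsilon}\ge Q\Big(1-\frac b\Delta-\frac{\gamma^2}\epsilon\Big).\tag{10}$$

Let $Q'=Q-\sqrt{5\ell}-CD$, with $C$ from Lemma 3. If $Q'\le0$, the error bound is trivial. Otherwise $Q\ge\max\{1,D\}$, and we claim that an error implies $J+R^2\ge Q'^2$.

The claim is clear when $R>Q$. When $R\le Q$, Lemma 3 and (10) give $\sqrt J\ge Q'-R^2/(2Q)$, and hence
$$J\ge Q'^2-\frac{Q'R^2}Q\ge Q'^2-R^2 .$$

Markov's inequality and (8) now give $p_T(y)\le17e^{-Q'^2/2}$. Letting $T\to\infty$,
$$\operatorname{cost}(y)\le\frac{1+2\epsilon}{1+\epsilon}\big(\Psi(G)+\epsilon H\big).$$
Both stated bounds on the cost follow, since $H\le\Psi(G)$. ∎

## Proof of Theorem 2

We use the change-of-measure inequality of Kaufmann, Cappé, and Garivier (2016, Lemma 1). For Gaussian mean vectors $x',y$, an algorithm making at most $T$ pulls with counts $N_j$, and any event $E$ determined by its run,
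$$\frac12\sum_j\mathbb E_{x'}[N_j](x'_j-y_j)^2\ \ge\ \mathrm{kl}\big(\mathbb P_{x'}(E),\mathbb P_y(E)\big)\ \ge\ \mathbb P_{x'}(E)\log\frac1{\mathbb P_y(E)}-\log2.\tag{11}$$
Here $\mathrm{kl}$ is the binary relative entropy. The next lemma is the bound of Komiyama, Tsuchiya, and Honda (2022) and Degenne (2023), applied at a critical vector.

**Lemma 7.** *For every consistent algorithm and every critical $x$, there is a probability vector $\omega$ such that*
$$\frac1{\operatorname{cost}(y)}\le\sum_j\omega_j(x_j-y_j)^2$$
*for all instances $y$ in which arm 1 is not an outlier.*

*Proof.* We may assume that exactly $T$ pulls are made. By Lemma 1(b), for small $\zeta>0$ the vector $x'=x+\zeta\mathbf e_1$ is an instance in which arm 1 is an outlier. Apply (11) with $E=\{1\in\hat O\}$. Then $\mathbb P_{x'}(E)\to1$ and $\mathbb P_y(E)\le p_T(y)$.

Divide by $T$, and pass to a subsequence along which the proportions $\mathbb E_{x'}[N_j]/T$ converge. This subsequence does not depend on $y$, so we obtain the claim with $x'$ in place of $x$. Finally, let $\zeta\to0$ along a sequence on which the limiting proportions converge. ∎

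For an arm $i$ and a vector $y$ with $\sigma_y>0$, define
$$v^i(y)=\mathbf e_i-g(y)/n,\qquad\Lambda_i(y)=\sum_j|v^i_j(y)|\le1+G(y).$$
By Lemma 1(a), $v^i(y)$ is the gradient of $y_i-\theta(y)$.

*The local bound.* At a critical $x$ we have $g_1(x)=\kappa^2$. Hence
$$\Lambda:=\Lambda_1(x)=1+G(x)-2\kappa^2/n .$$
Let $y^t=x-t\operatorname{sign}(v^1(x))$, where the sign is taken coordinatewise and $\operatorname{sign}0=0$. By Lemma 1(a),
$$\theta(y^t)-y^t_1=\Lambda t+O(t^2),$$
while the other gaps stay bounded away from zero. So $H(y^t)\sim\Delta_{\min}(y^t)^{-2}\sim(\Lambda t)^{-2}$. Lemma 7 gives $\operatorname{cost}(y^t)\ge t^{-2}$, which proves the first claim.

*The lower bound on $\Pi(H)$.* An algorithm with finite cost on every instance is consistent. Apply the local bound to the vector of Lemma 5.

*The upper bound on $\Pi(H)$.* Put $S=T-6n$, $S_2=\kappa S/(1+\kappa)$ and $S_3=S/(1+\kappa)$. Replace Phases 1 and 2 by $\lceil S_2/n\rceil$ pulls of every arm, and set $\hat\theta=\theta(\bar y)$.

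Let $\xi_j=\sqrt{\lceil S_2/n\rceil}\,(\bar y_j-y_j)$ and $J_0=\sum_j(|\xi_j|-\sqrt\ell)_+^2$. Lemma 1(b) gives $\rho\le\kappa(\sqrt{J_0}+\sqrt{n\ell})/\sqrt{S_2}$. By (7) and Cauchy–Schwarz, an error implies
$$1\le(1+\kappa)\sqrt{H/S}\,\Big(\sqrt{J_0+J_+}+\sqrt{(n+4)\ell}\Big).$$
Since $\mathbb Ee^{(J_0+J_+)/2}\le(1+1/T)^{2n}\le e$, Markov's inequality gives $\operatorname{cost}(y)\le(1+\kappa)^2H$. ∎

## Proof of Theorem 3

We first bound the static oracle from both sides.

**Lemma 8.** *(a) Every instance satisfies $H\le4H^*$ and $G^2/\Delta^2\le\max\{4H^*,2\eta H\}$.*

*(b) Suppose that arm 1 is not an outlier and that all other gaps are at least $1/6$. Then, for every $\alpha\in(0,1)$,*
$$H^*(y)\le\max\Big\{\frac{\Lambda_1(y)^2}{(1-\alpha)\Delta_1^2},\ \frac{81n}\alpha\Big\}.$$

*Proof.* (a) Move arm $i$ alone by $t>2\Delta_i$ in the direction of the threshold. By Lemma 1(b), the threshold moves by at most $\kappa t/\sqrt n\le t/2$, so arm $i$ changes sides. For every $\omega$, the infimum in the definition of $H^*$ is therefore at most $4\min_i\omega_i\Delta_i^2\le4/H$.

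Now let $i$ have gap $\Delta$. Since $|g_i|\le\kappa\sqrt n\le n/2$, we have
$$\Lambda_i(y)\ge1+G-2|g_i|/n\ge G .$$
Take $d=\pm(2\Delta/G)\operatorname{sign}(v^i(y))$, with the sign opposite to that of $y_i-\theta$. By Lemma 1(a), the quantity $y_i-\theta(y)$ moves in that direction by at least
$$2\Delta-\frac{2k\Delta^2}{\sigma G^2}.$$
If $G^2>2k\Delta/\sigma$, this exceeds $\Delta$. Then arm $i$ changes sides, and $1/H^*\le4\Delta^2/G^2$. Otherwise, Lemma 1(c) gives $G^2/\Delta^2\le2k/(\sigma\Delta)\le2\eta H$.

(b) Write $v=v^1(y)$, and take $\omega_j=(1-\alpha)|v_j|/\Lambda_1(y)+\alpha/n$. Suppose that $O^*(y+d)\ne O^*(y)$.

If arm 1 is an outlier of $y+d$, then the lower bound in Lemma 1(a) gives $\sum_jv_jd_j\ge\Delta_1$. By Cauchy–Schwarz, $\sum_j\omega_jd_j^2\ge(1-\alpha)\Delta_1^2/\Lambda_1(y)^2$.

Otherwise some arm $i\ne1$ changes sides. Then $1/6\le|d_i|+\kappa\|d\|\le\frac32\sqrt n\,\|d\|$, and so $\sum_j\omega_jd_j^2\ge\alpha\|d\|^2\ge\alpha/(81n)$. ∎

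Since $k^2\le\kappa^2\le2k^2$, it suffices to prove the theorem with $\eta$ in place of $k^2/\sqrt n$.

*Upper bounds.* Take $\epsilon=K\eta$ in Theorem 1. The proportional split has cost at most $(1+2K\eta)(1+G)^2H$. The even split has cost at most
$$4H+4G^2/\Delta^2+2K\eta H,$$
which is at most $C(1+\eta)H^*$ by Lemma 8(a).

*Lower bounds.* Let $F$ be either $(1+G)^2H$ or $H^*$. Suppose that an algorithm satisfies $\operatorname{cost}\le\Pi F$ on every instance, with $\Pi<\infty$. It is then consistent. Let $x$ be the critical vector of the hidden-arm construction, let $\omega$ be given by Lemma 7, and put $w=\sum_{j\in Z}\omega_j$.

First consider the instances $y^t$ from the proof of Theorem 2. Here $\Lambda=2(1-1/p)$ and $G(y^t)\to1$, so
$$(1+G(y^t))^2H(y^t)\sim\frac1{(1-1/p)^2t^2}.$$
Also $\Lambda_1(y^t)\to\Lambda$, so Lemma 8(b) with $\alpha=t$ gives $H^*(y^t)\le(1+o(1))t^{-2}$. The vector $v^1(x)$ vanishes exactly on $Z$, so $\sum_j\omega_j(x_j-y^t_j)^2=(1-w)t^2$. For either benchmark, Lemma 7 and $t\to0$ yield
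$$\Pi(1-w)\ge(1-1/p)^2\ge1-\frac{2\eta}{\sqrt n}.\tag{12}$$

Next choose $j\in Z$ with $\omega_j\le w/|Z|\le4w/n$. Lemma 6 gives $(1+G)^2H\le1125n$ at $y^{(j)}$. Lemma 8(b) with $\alpha=1/2$ and $\Lambda_1\le5$ gives $H^*(y^{(j)})\le450n$. By Lemma 7,
$$1\le\Pi\cdot1125n\cdot\frac{4w}nh^2 .$$
Since $h^2=1/\eta$, this means
$$\Pi w\ge\frac\eta{4500}.\tag{13}$$

Adding (12) and (13) gives
$$\Pi\ge1+\eta\Big(\frac1{4500}-\frac2{\sqrt n}\Big)\ge1+c\eta\qquad(n\ge n_0).\qquad∎$$

## Proof of Theorem 4

Let $x$ be critical, and let $\mathcal Y$ be a finite set of instances in which arm 1 is not an outlier. Put $T=\max_{y\in\mathcal Y}T_\delta(y)$, which we may assume is finite, and truncate the algorithm after $T$ pulls.

Let $E$ be the event that the algorithm either has not stopped or has declared arm 1 an outlier. Under $x'=x+\zeta\mathbf e_1$ with small $\zeta>0$, this event has probability at least $1-\delta$. Under each $y\in\mathcal Y$, it has probability at most $2\delta$. Apply (11), and let $\zeta\to0$ along a sequence on which the expected counts converge. We obtain $\omega\ge0$ with $\sum_j\omega_j\le1$ and
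$$T\sum_j\omega_j(x_j-y_j)^2\ge2L_\delta\qquad\text{for all }y\in\mathcal Y .$$

For (a), take $\mathcal Y=\{y^t\}$. Then $T_\delta(y^t)\ge2L_\delta/t^2$. The claim follows because $\Delta_{\min}(y^t)\sim\Lambda t$.

For (b), take the hidden-arm vector $x$ and $\mathcal Y=\{y^{(j)}:j\in Z\}$. Some $j\in Z$ has $\omega_j\le4/n$. Hence
$$\max_{j\in Z}T_\delta(y^{(j)})\ge\frac{nL_\delta}{2h^2}=\frac12\,\eta\,n\,L_\delta .$$
The bounds $(1+G)^2H\le1125n$ and $H^*\le450n$ hold on all these instances, as shown in the proof of Theorem 3. ∎
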